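# Accidental Independence over Clusters of Variables: A Threshold in Cluster Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery reads structure off conditional independences, and is misled when a dependence nearly cancels. Recent algorithms test whole clusters of variables, and under latent confounding they try every set of clusters as a separator. We ask how large the clusters must be before this search stops finding accidental separators. Consider weakly coupled linear Gaussian models with random coefficients, on $n$ densely wired clusters of size $b$ with a cluster graph of bounded degree. We show that the answer is $b\asymp\sqrt{\log n/\log\log n}$. First, we prove that the probability of a near-independence at one test decays with an exponent of order $b^2$. Then, we prove that the worst-case probability that some conditioning set erases a given edge is $\exp(-\Theta(b^2\log b))$. Above the threshold, the search recovers the skeleton from $O(nb^6)$ samples. Below it, for any $\delta>0$, the search can fail with $\exp(n^{1-\delta})$ samples.

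## 1 Introduction

A discovery algorithm that tests conditional independences needs every dependence it relies on to be large enough to detect. This requirement is called strong faithfulness [19]. Over single variables it is restrictive. Uhler et al. [16] showed that it fails for a large fraction of linear Gaussian models, even on trees. Lin et al. [9] related that fraction to the singularities of the hypersurfaces on which partial correlations vanish. Recent work responds by weakening the assumption [7] or by using interventions [12].

Over clusters, the literature has stressed a further difficulty. Two clusters can be independent for structural reasons that the cluster graph does not show [13, 18]. Anand et al. [3, 4] address this by annotating cluster DAGs (C-DAGs) [2] with independence arcs and marks. Once structural independences are part of the graph, what remains of faithfulness is the absence of numerical accidents. The authors of [4] list this assumption as a limitation of their algorithm, LC-CLOC, but report that the algorithm is comparatively stable in finite samples.

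We know of no earlier bound on how often such accidents occur between clusters. The closest results come from deep linear networks. Aoyagi [6] and Pepin Lehalleur and Rimányi [8] determine the exact exponent with which a product of matrices is small. In our setting this describes one marginal test on a directed chain, with no competing paths, confounding or conditioning.

Clustering acts on accidents in two opposite ways. A test between clusters of size $b$ examines $b^2$ partial covariances, which must all be small at once. On the other hand, the first step of LC-CLOC deletes an edge if *any* of $2^{n-2}$ conditioning sets appears to separate its ends. Without confounding, small sets would suffice in a sparse cluster graph, because parents separate. With confounding, an exact search cannot be shortened.

**Example 1.** Arrange clusters of at most five variables along a path from $\mathbf X$ to $\mathbf Y$, and let $\mathbf S$ be any set of interior clusters. Some diagram on this path has $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf S$ as its only independence between two clusters. Another has no independence at all (Appendix B.1). To certify the latter, a procedure that tests pairs of clusters must try every $\mathbf S$.

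**Summary of Contributions.** We determine the cluster size at which the first effect overtakes the second.

1. In Section 2, we give connecting paths a width (Definition 2.2). A connection of width $w$ makes a near-independence rare, with exponent of order $w^2$, whatever other paths are present (Theorem 2.4).
2. In Section 3, we treat all conditioning sets at once. We prove matching bounds of the form $\exp(-\Theta(b^2\log b))$ on the probability that one of them erases an edge (Theorems 3.1 and 3.3).
3. In Section 4, we show that the sample size needed by the skeleton search jumps from nearly exponential to nearly linear in $n$ at $b^2\log b\asymp\log n$ (Theorem 4.2).

### 1.1 Preliminaries

**Notation.** Let $G$ be an acyclic directed mixed graph (ADMG) over $\mathbf V$, partitioned into $n$ clusters of at most $b$ variables. Two clusters are *neighbors* if an edge of $G$ joins them. Every cluster has at most $\Delta$ neighbors, where $\Delta\ge1$. Edges inside clusters are unrestricted.

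A *test* $(\mathbf X,\mathbf Y\mid\mathbf Z)$ consists of two clusters and a set of other clusters, which we identify with its union. We call $G$ *fully wired* if the partition is admissible (the C-DAG is acyclic), all clusters have size $b$, and each edge of the C-DAG is realized by all $b^2$ edges of its type. The norm $\|\cdot\|$ is the Euclidean or operator norm.

**Random Parameters.** The model is $\mathbf V=B\mathbf V+\mathbf U$ with $\mathbf U\sim\mathcal N(0,I+\Gamma)$. Here $B_{vu}$ is the coefficient of $u\to v$, the entry $\Gamma_{uv}=\Gamma_{vu}$ is that of $u\leftrightarrow v$, and all other entries vanish. The partition cuts $B$ and $\Gamma$ into *blocks*. Fix
$$0<\eta\le\frac1{100(\Delta+1)} .$$
Let $K$ be the set of coefficient vectors $\theta$ for which every block has norm at most $\eta$, and draw $\theta$ uniformly from $K$. For $b=1$ this is a rescaled version of the cube used in [16]. Distinct blocks are independent, apart from the symmetry of $\Gamma$. On $K$ we have $\|B\|,\|\Gamma\|\le0.01$, so the covariance matrix $\Sigma$ has spectrum in $[0.9,1.1]$.

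**Strength of Dependence.** Let $\Sigma_{\mathbf{XY}\cdot\mathbf Z}$ be the partial covariance and $\rho_1\ge\rho_2\ge\cdots$ the partial canonical correlations. Wilks' statistic, which is used in [4], estimates $\Lambda=\prod_i(1-\rho_i^2)$. We write $\rho(\mathbf X,\mathbf Y\mid\mathbf Z)=\rho_1$. Whenever the spectrum of $\Sigma$ lies in $[1/2,2]$,
$$\tfrac12\|\Sigma_{\mathbf{XY}\cdot\mathbf Z}\|\le\rho(\mathbf X,\mathbf Y\mid\mathbf Z)\le2\|\Sigma_{\mathbf{XY}\cdot\mathbf Z}\|.\tag{1}$$

We also fix $\varepsilon\in(0,1]$. The positive constants $c$, $C$ and $b_0$ depend only on $\Delta,\eta,\varepsilon$, and may change between lines. All proofs are in Appendix B.

## 2 Bundles: Connecting Paths with a Width

An independence arc records whether a dependence can pass through a cluster. To control cancellation, we also need to know how many variables carry it. We use the states of the Bayes-ball procedure [15].

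**Definition 2.1 (Ports).** *Fix $\mathbf Z$. Each variable $v$ has a head port $v^h$, and each $v\notin\mathbf Z$ also has a tail port $v^t$. An edge $u\to v$ with $u\notin\mathbf Z$ joins $u^t$ and $v^h$. An edge $u\leftrightarrow v$ joins $u^h$ and $v^h$.*

*Two ports of $v$, possibly equal, form an* open pair *if $v\in\mathbf Z$, or if $v\notin\mathbf Z$ and at least one of them is $v^t$. A port $q$* leads to *a port $t$ if an edge joins $q$ to a port that forms an open pair with $t$.*

Sequences of ports, each leading to the next, describe the walks whose colliders lie in $\mathbf Z$ and whose non-colliders do not.

**Definition 2.2 (Bundle).** *A* bundle *of length $L$ and width $w$ for $(\mathbf X,\mathbf Y\mid\mathbf Z)$ is a sequence $T_0,\dots,T_L$ of disjoint sets of ports, each within one cluster, such that:*

1. *$T_0$ consists of at least $w$ ports of $\mathbf X$, and $T_L$ consists of tail ports of $\mathbf Y$;*
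2. *each port of $T_{l-1}$ leads to ports of $T_l$ on at least $w$ distinct variables.*

**Example 2.** Split a cluster $\mathbf M$ into parts $\mathbf M'$ and $\mathbf M''$, with $\mathbf X\to\mathbf M'\to\mathbf Y$ and $\mathbf X\to\mathbf M''\leftrightarrow\mathbf Y$. This triplet carries the always-connecting arc of [4]. Suppose $|\mathbf X|\ge w$ and, on each route, every variable has $w$ neighbors at the next stage. Then every $\mathbf Z$ admits a bundle of length 2 and width $w$. It uses the head ports of $\mathbf M''$ if $\mathbf M$ is conditioned on, and the tail ports of $\mathbf M'$ otherwise.

**Remark 2.3.** *If $G$ is fully wired and $\mathbf Z$ does not d-separate $\mathbf X$ and $\mathbf Y$, then the test has a bundle of width $b$.*

**Theorem 2.4.** *[Rarity of accidental independence.] If a test has a bundle of length $L$ and width $w\ge\max(8,\varepsilon b)$, then for all $0<\lambda\le1$,*
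$$P\big(\rho(\mathbf X,\mathbf Y\mid\mathbf Z)\le\lambda\big)\le C^{Lb^2}\lambda^{w^2/64}.$$

The exponent does not depend on $L$, and nothing in the bound depends on $n$. The difficulty is that partial covariances are rational functions in which an edge can be traversed many times and in both directions. The proof removes one port at a time, and resamples its edges only in directions in which the resulting change is controlled. Combining low-rank perturbation with moment bounds is an idea from the study of Anderson localization [1].

The order of the exponent is optimal.

**Remark 2.5.** *Every test satisfies $P(\rho\le\lambda)\ge\lambda^{3\Delta b^2}$ for $0<\lambda\le1$.*

For very large clusters, a union bound covers every test.

**Corollary 2.6.** *Let $b\ge\max(\sqrt n,8/\varepsilon)$. With probability at least $1-2^{-n}$, for every $L$, every test with a bundle of length $L$ and width at least $\varepsilon b$ has $\rho\ge c^L$.*

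In a fully wired diagram, this covers all d-connected tests.

## 3 Accidental Separators: All Conditioning Sets at Once

For short connections, far smaller clusters suffice. Distant clusters have little influence on a test, so most of the $2^{n-2}$ conditioning sets are nearly interchangeable.

**Theorem 3.1.** *[Upper bound for accidental separators.] Let $b\ge b_0$ and fix $\mathbf X,\mathbf Y$. With probability at least $1-b^{-cb^2}$,*
$$\rho(\mathbf X,\mathbf Y\mid\mathbf Z)>b^{-2}$$
*for every $\mathbf Z$ that admits a bundle of width at least $\varepsilon b$ and length at most $c\log b$.*

For one test, lowering the level $\lambda$ drives the failure probability to zero. Over all conditioning sets it does not, as the next family shows.

**Definition 3.2 (Switch Diagram).** *Take eight complete binary trees with levels $1,\dots,h$. The diagram $G_h$ has clusters $\mathbf X,\mathbf Y$, and clusters $\mathbf X_u,\mathbf S_u,\mathbf Y_u$ for each tree node $u$. It is fully wired, with no edges inside clusters, and its C-DAG has the following edges:*

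1. *$\mathbf X\leftrightarrow\mathbf Y$, and $\mathbf X_u\leftrightarrow\mathbf S_u\leftrightarrow\mathbf Y_u$ for every $u$;*
2. *$\mathbf X_u\to\mathbf X$ and $\mathbf Y_u\to\mathbf Y$ for each root $u$;*
3. *$\mathbf X_u\to\mathbf X_{u'}$ and $\mathbf Y_u\to\mathbf Y_{u'}$ whenever $u'$ is the tree parent of $u$.*

This diagram has at most $24\cdot2^h$ clusters and degree 9. Conditioning on a switch $\mathbf S_u$ subtracts one small matrix from the covariance of $\mathbf X$ and $\mathbf Y$. Erasing the edge $\mathbf X\leftrightarrow\mathbf Y$ is therefore a subset-sum problem in dimension $b^2$.

**Theorem 3.3.** *[Lower bound for accidental separators.] Let $\Delta\ge9$. For all $b,h\ge1$, with probability at least $(2b)^{-Cb^2}$, the diagram $G_h$ satisfies*
$$\rho(\mathbf X,\mathbf Y\mid\emptyset)\ge(2b)^{-C}\qquad\text{and}\qquad\min_{\mathbf Z}\rho(\mathbf X,\mathbf Y\mid\mathbf Z)\le2^{-2^h/b^2}.$$

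The first inequality shows that the loss is due to cancellation, since the edge itself stays detectable as $h$ grows. The proof uses the second-moment method, as in the analysis of Bernoulli convolutions [14]. Exponentially accurate subset sums of independent scalars go back at least to [10]. Here the summands are dependent matrix products of different scales, and the dependence on $b$ must be tracked.

Together, the two theorems determine the risk of losing a fully wired edge. Let $\Delta\ge9$ and $b\ge b_0$. For *every* $0<\lambda\le b^{-2}$, the supremum over diagrams of $P(\min_{\mathbf Z}\rho\le\lambda)$ lies between $b^{-Cb^2}$ and $b^{-cb^2}$.

## 4 A Threshold for Causal Discovery over Clusters

By the *skeleton search* we mean Step 1 of LC-CLOC [4]. It deletes the edge between two clusters if some conditioning set passes an independence test. It should retain exactly the *inseparable* pairs, which no set of clusters d-separates in $G$.

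**Definition 4.1 (Thick Diagram).** *A diagram is $L$-thick if every inseparable pair has, given every $\mathbf Z$, a bundle of width at least $\varepsilon b$ and length at most $L$.*

The definition allows inseparable pairs that are not neighbors, as in Example 2.

**Theorem 4.2.** *[Threshold in cluster size.] Fix $\Delta\ge9$, $L\ge1$ and $\delta\in(0,1)$, and let $n\to\infty$ with $b=b(n)$.*

1. *Suppose $b^2\log b\ge C\log n$. In every $L$-thick diagram, with probability $1-o(1)$, all inseparable pairs have $\rho>b^{-2}$ given all $\mathbf Z$. With $N\ge Cnb^6$ samples, the skeleton search that accepts independence when $-\log\widehat\Lambda\le b^{-4}/100$ is exactly correct with probability $1-o(1)$.*
2. *Suppose $b^2\log(2b)\le c\,\delta\log n$. There is a fully wired, 1-thick diagram on $n$ clusters in which, with probability $1-o(1)$, two neighbors have $\rho\le\exp(-n^{1-\delta})$ given some $\mathbf Z$. Let each test use only the data on its own clusters and have level $\alpha$ for Gaussian nulls. Then with $N\le\exp(n^{1-\delta})$ samples, the skeleton search deletes a true edge with probability at least $1-\alpha-o(1)$.*

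Both conditions place $b$ at a constant multiple of $\sqrt{\log n/\log\log n}$. At that size, $nb^6\le n\log^3n$ for large $n$.

## 5 Conclusions

Clustering under latent confounding calls for an exhaustive search for separators, and it also makes each accidental separator far less likely. We showed that the second effect prevails once clusters have about $\sqrt{\log n/\log\log n}$ densely wired variables, and that this order is exact.

The results assume linearity, Gaussian noise, bounded degree and weak coupling. The constants are not optimized and give no useful guarantee at the cluster sizes simulated in [4]. The lower bound is a worst case over diagrams, and it concerns the exhaustive search rather than all estimators. Finally, connections that must pass through a singleton have width one, so our guarantees do not cover the tests from which LC-CLOC starts orienting edges.

## References

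[1] M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.*, 157, 1993.

[2] T. V. Anand, A. H. Ribeiro, J. Tian, and E. Bareinboim. Causal effect identification in cluster DAGs. *AAAI*, 2023.

[3] T. V. Anand, A. H. Ribeiro, J. Tian, G. Hripcsak, and E. Bareinboim. Causal discovery over clusters of variables in Markovian systems. *NeurIPS*, 2025.

[4] T. V. Anand, A. H. Ribeiro, J. Tian, G. Hripcsak, and E. Bareinboim. Causal discovery over clusters of variables with latent confounding. *NeurIPS*, 2026.

[5] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

[6] M. Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks*, 172, 2024.

[7] E. Jahn, V. Chandrasekaran, F. Eberhardt, and L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.

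[8] S. Pepin Lehalleur and R. Rimányi. Geometry of the fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920, 2024.

[9] S. Lin, C. Uhler, B. Sturmfels, and P. Bühlmann. Hypersurfaces and their singularities in partial correlation testing. *Found. Comput. Math.*, 14, 2014.

[10] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12, 1998.

[11] D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 7, 2006.

[12] B. Mazaheri, J. Zhang, and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.

[13] P. Parviainen and S. Kaski. Learning structures of Bayesian networks for variable groups. *Int. J. Approx. Reasoning*, 88, 2017.

[14] Y. Peres and B. Solomyak. Absolute continuity of Bernoulli convolutions, a simple proof. *Math. Res. Lett.*, 3, 1996.

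[15] R. D. Shachter. Bayes-ball: the rational pastime. *UAI*, 1998.

[16] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 41, 2013.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] J. Wahl, U. Ninad, and J. Runge. Foundations of causal discovery on groups of variables. *J. Causal Inference*, 12, 2024.

[19] J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. *UAI*, 2003.

## A Background and Supporting Facts

For a matrix $M$ with $k$ columns, let $\operatorname{vol}M=\det(M^\top M)^{1/2}$. Deleting rows cannot increase this volume. Multiplying on the left by a matrix increases it by at most the product of that matrix's $k$ largest singular values. A *Gaussian block* is a $b\times b$ matrix with independent $\mathcal N(0,1/b)$ entries. We use five standard facts.

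**(F1)** If $\xi$ has an even log-concave density and $\mathcal C$ is symmetric and convex, then $P(\xi+y\in\mathcal C)\le P(\xi\in\mathcal C)$ for every $y$ [5].

**(F2)** For $0<s\le r/2$, we have $\mathbb E\chi_r^{-s}\le(C/\sqrt r)^s$. For $s=r/2$ this follows from the formula for chi moments and Stirling's formula. Jensen's inequality gives the rest.

**(F3)** If $M$ is a fixed $b\times k$ matrix of rank $k$ and $\Xi$ is a Gaussian block, then $\operatorname{vol}(\Xi M)/\operatorname{vol}M$ is distributed as $\prod_{i<k}\chi_{b-i}/\sqrt b$, with independent factors. This is Bartlett's decomposition.

**(F4)** A Gaussian block has $\mathbb E\|\Xi\|\le2$. A unit sphere in dimension at most $b$ has a $1/4$-net of size at most $9^b$, and $\|M\|\le2\max x^\top My$ over such nets [17, Chapters 4 and 7].

**(F5)** For $N\ge p$ Gaussian samples in dimension at most $p$, we have $\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{p/N}$ with probability at least $1-2e^{-p}$ [17, Chapter 4].

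## B Proofs

### B.1 Example 1 and Remark 2.3

*Proof of Example 1.* Name the clusters $\mathbf C_0=\mathbf X,\mathbf C_1,\dots,\mathbf C_{m+1}=\mathbf Y$. Subscripts on variables indicate their cluster. A *rail* has one variable in each of several consecutive clusters, each joined to the next by both $\to$ and $\leftrightarrow$. Any two of its variables are connected given any set of other clusters: leave each conditioned variable along $\leftrightarrow$ and each other variable along $\to$. So a rail through all clusters yields no independence.

Given $\mathbf S$, take a rail $r_2,\dots,r_{m+1}$ and variables $p_0,\dots,p_{m-1}$ and $q_1,\dots,q_m$. Add the following edges whenever both ends exist:

- if $\mathbf C_i\in\mathbf S$, the edges $p_i\leftrightarrow p_{i+1}$, $p_i\leftrightarrow q_{i+1}$ and $q_i\to r_{i+1}$;
- otherwise, the edges $p_i\to p_{i+1}$, $p_i\to q_{i+1}$ and $q_i\leftrightarrow r_{i+1}$.

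Every path from $p_0$ to $r_{m+1}$ passes through some $q_i$. Given $\mathbf S$, that variable is a conditioned non-collider or an unconditioned childless collider, so the path is blocked. If $\mathbf Z$ first differs from $\mathbf S$ at $\mathbf C_i$, then there is an open path $p_0,\dots,p_{i-1},q_i,r_{i+1},\dots,r_{m+1}$.

Finally, add two separate rails, through $\mathbf C_0,\dots,\mathbf C_m$ and through $\mathbf C_1,\dots,\mathbf C_{m+1}$. They make all other pairs inseparable. □

*Proof of Remark 2.3.* A d-separation in the C-DAG implies the same d-separation in $G$ [2]. So the C-DAG has a d-connecting path. Following each collider down to $\mathbf Z$ and back gives a sequence of ports of the C-DAG, each leading to the next, from a port of $\mathbf X$ to the tail port of $\mathbf Y$. A shortest such sequence has no repetition. Replace each term by the $b$ corresponding ports of $G$. □

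### B.2 Partial covariances as a resolvent

Fix $\mathbf Z$ and let $\mathbf W=\mathbf V\setminus\mathbf Z$. We define two symmetric matrices indexed by ports.

- $A_{qq'}$ is the coefficient of the edge joining $q$ and $q'$, or zero if there is none.
- $F$ is block diagonal. Its block on $(v^h,v^t)$ is $\begin{pmatrix}0&1\\1&1\end{pmatrix}$ for $v\in\mathbf W$, and its entry on $v^h$ is $-1$ for $v\in\mathbf Z$.

The nonzero entries of $F$ are exactly the open pairs, and $\|F\|=(1+\sqrt5)/2$. Also $\|A\|\le\|B\|+\|\Gamma\|$, which is at most $0.02$ on $K$ and at most $0.04$ on $2K$. Whenever $\|A\|\le0.08$, the Neumann series gives
$$R:=(F^{-1}-A)^{-1}=\sum_{j\ge0}F(AF)^j,\qquad\|R-F\|\le\tfrac14,\qquad\|R\|\le2.\tag{2}$$
This is a mixed-graph form of the walk-sums of [11].

**Lemma B.1.** *For $\theta\in K$, the restriction of $R$ to tail ports is $\Sigma_{\mathbf{WW}\cdot\mathbf Z}$.*

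*Proof.* Let $M=(I-B)_{\cdot\mathbf W}$. Listing head ports first,
$$F^{-1}-A=\begin{pmatrix}-(I+\Gamma)&M\\M^\top&0\end{pmatrix}.$$
The lower right block of the inverse is $(M^\top(I+\Gamma)^{-1}M)^{-1}=((\Sigma^{-1})_{\mathbf{WW}})^{-1}$, which equals $\Sigma_{\mathbf{WW}\cdot\mathbf Z}$. □

### B.3 Removing one port

Let $\psi$ consist of $k$ fixed columns of $R$, and write $\psi_T$ for its rows in a set $T$ of ports. Let $q\notin T$ lead to ports of $T$ on $w$ distinct variables, and choose one witnessing edge for each of these variables.

Let $a\in\mathbb R^w$ list the coefficients of these edges. We view $\mathbb R^w$ as the vectors supported on the far ports of the edges. A superscript $0$ means that $a$ has been set to zero. With $e_q$ the coordinate vector of $q$,
$$A=A^0+ae_q^\top+e_qa^\top .$$
On $2K$ we have $\|a\|\le0.04$, and hence $\|A^0\|\le0.08$.

When $\|A^0\|\le0.08$, let $E$ be the span of $R^0e_q$ and the columns of $\psi^0$. Let $E_T$ be its restriction to $T$, and put
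$$H=\{d\in\mathbb R^w:d\perp E\},\qquad D(\theta)=\operatorname{dist}\big((R^0a)_T,\,E_T\big).$$
Otherwise put $H=\{0\}$ and $D=1$. The space $H$ does not depend on $a$.

**Lemma B.2.** *Let $\theta\in2K$.*

1. *If $\theta'\in2K$ is obtained from $\theta$ by adding an element of $H$ to $a$, then*
$$\operatorname{vol}\psi_T(\theta)\ge\tfrac13\,D(\theta)\,\operatorname{vol}\psi_{T\cup q}(\theta').$$
2. *Let $r=w-2k-2$ and $0<s\le r/2$. If $\xi\sim\mathcal N(0,\tau^2I_H)$ is added to $a$, then $\mathbb E\,D(\theta+\xi)^{-s}\le(C/(\tau\sqrt r))^s$.*

*Proof.* (1) The resolvent identity gives
$$\psi=\psi^0+(R^0a)\,\psi_q+(R^0e_q)\,a^\top\psi .$$
Put $\kappa=a^\top R^0e_q$, so that $|\kappa|\le0.08$. Multiply the identity by $a^\top$, solve for $a^\top\psi$, and substitute back. The result is $\psi=\varphi+g\,\psi_q$, where
$$\varphi=\psi^0+\frac{(R^0e_q)\,a^\top\psi^0}{1-\kappa},\qquad g=R^0a+\frac{a^\top R^0a}{1-\kappa}\,R^0e_q,\qquad\|g\|\le0.1 .$$
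Adding an element of $H$ to $a$ changes neither $a^\top\psi^0$ nor $\kappa$. Thus $\varphi$ is the same at $\theta$ and $\theta'$. Solving row $q$ for $\psi_q$ gives
$$\psi=(I+ue_q^\top)\varphi,\qquad u=\frac g{1-g_q},\qquad\|u\|\le\tfrac19 .$$

At $\theta'$, restrict this identity to $T\cup q$. A rank-one perturbation of the identity has at most one singular value above 1. Therefore
$$\operatorname{vol}\psi_{T\cup q}(\theta')\le\tfrac32\operatorname{vol}\varphi_{T\cup q}.\tag{3}$$

At $\theta$, we have $\psi_T=[\,I\;\;u_T\,]\varphi_{T\cup q}$. The kernel of $[\,I\;\;u_T\,]$ is spanned by the unit vector $z=(-u_T,1)/\sqrt{1+\|u_T\|^2}$, and its nonzero singular values are at least 1. Writing $\operatorname{col}$ for column space, we get
$$\operatorname{vol}\psi_T\ge\operatorname{vol}\big((I-zz^\top)\varphi_{T\cup q}\big)=\operatorname{dist}(z,\operatorname{col}\varphi_{T\cup q})\operatorname{vol}\varphi_{T\cup q}.$$
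Both $\operatorname{col}\varphi$ and $g-R^0a$ lie in $E$. So the distance is at least
$$\operatorname{dist}(z_T,E_T)=\frac{D(\theta)}{|1-g_q|\sqrt{1+\|u_T\|^2}}\ge\tfrac12D(\theta).$$
Combining this with (3) proves the claim.

(2) Write $D=\|Ma\|$, where $Md$ is the component of $(R^0d)_T$ orthogonal to $E_T$. Since $\dim E\le k+1$, there is an $r$-dimensional subspace $H'\subseteq H$ on which $(R^0d)_T\perp E_T$.

The $w$ edges reach distinct variables, so each coordinate of $d$ appears, up to sign, as a separate coordinate of $(Fd)_T$. By (2), $\|Md\|\ge\frac34\|d\|$ on $H'$.

Let $\xi'$ be the component of $\xi$ in $H'$, and condition on $\xi-\xi'$. Projecting onto $MH'$ shows that $D(\theta+\xi)\ge\frac34\|\xi'+y\|$ for a fixed $y\in H'$. Now apply (F1) and (F2). □

### B.4 Results of Section 2

**Theorem 2.4.** *[Rarity of accidental independence.]*

*Proof.* Put $k=\lfloor w/8\rfloor$ and $s=w/4$. Then $r=w-2k-2\ge w/2=2s$ and $ks\ge w^2/64$.

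Choose $k$ variables of $\mathbf X$ that have a port in $T_0$. Let $\psi$ consist of the columns of $R$ at their tail ports. List the ports of $T_{L-1},T_{L-2},\dots,T_0$, in that order, as $q_1,\dots,q_m$, so that $m\le2bL$. Put $S_i=T_L\cup\{q_1,\dots,q_i\}$. Lemma B.2 applies to $T=S_{i-1}$ and $q=q_i$, and defines $H_i$ and $D_i$.

By Lemma B.1 and (1), $\operatorname{vol}\psi_{S_0}\le(2\rho)^k$ on $K$. On $2K$, (2) shows that $\psi_{S_m}$ has a $k\times k$ submatrix within $1/4$ of the identity. Hence $\operatorname{vol}\psi_{S_m}\ge2^{-k}$ there.

The chosen edges lie in at most $3L$ blocks. Condition on all other blocks. From now on, $\theta$ and $K$ refer to these at most $3L$ blocks, so that $\operatorname{Leb}(2K)\le2^{3Lb^2}\operatorname{Leb}(K)$.

*A reversible chain.* Let $\tau=\eta\varepsilon/(64\sqrt b)$. Give $\theta_0$ Lebesgue measure, and set $\theta_i=\theta_{i-1}+\xi_i$, where $\xi_i\sim\mathcal N(0,\tau^2I_{H_i})$ and $H_i$ is evaluated at $\theta_{i-1}$. The space $H_i$ depends only on coordinates that step $i$ leaves fixed. So each step is reversible with respect to Lebesgue measure. The resulting measure $\mu$ on trajectories is therefore also obtained by giving $\theta_m$ Lebesgue measure and running the steps backward.

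*The chain often stays in $2K$.* Fix $\theta_0\in K$. Call the steps belonging to one set $T_l$ a *stage*. A stage changes at most three blocks.

For one such block $M$ and unit vectors $x,y$, the increments of $x^\top My$ are conditionally centered Gaussians. The squared coefficients of the edges in $x^\top My$ sum to at most 2, and each edge is moved at most twice. So the conditional variances sum to at most $4\tau^2$. By the exponential maximal inequality, the change within the stage ever exceeds $8\tau\sqrt b$ with probability at most $e^{-8b}$.

By (F4), conditionally on the earlier stages, all changes within the stage have norm at most $16\tau\sqrt b$ with probability at least $1-3\cdot81^be^{-8b}\ge1/2$.

Each $T_l$ has at least $w$ ports, so a cluster contains at most $2/\varepsilon$ of these sets. A block is thus changed in at most $4/\varepsilon$ stages. If all stages obey the bound above, each block moves by at most $64\tau\sqrt b/\varepsilon=\eta$. Hence all $\theta_i$ lie in $2K$ with probability at least $2^{-L}$.

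*Comparing the two directions.* Let $\mathcal E$ be the set of trajectories with $\theta_0\in K$, $\rho(\theta_0)\le\lambda$ and all $\theta_i\in2K$. We have just shown that
$$\mu(\mathcal E)\ge2^{-L}\operatorname{Leb}(K)\,P(\rho\le\lambda).$$
On $\mathcal E$, iterating Lemma B.2(1) gives
$$(2\lambda)^k\ge3^{-m}\,2^{-k}\prod_{i=1}^mD_i(\theta_{i-1}).$$
In the backward chain, given $\theta_m,\dots,\theta_i$ with $\theta_i\in2K$, Lemma B.2(2) gives $\mathbb E\,D_i(\theta_{i-1})^{-s}\le C^s$, because $\tau\sqrt r\ge c$. Markov's inequality now yields
$$\mu(\mathcal E)\le\operatorname{Leb}(2K)\,\big(3^m(4\lambda)^k\big)^s\,C^{ms}.$$
Since $ms\le Lb^2$ and $ks\le b^2$, the two bounds on $\mu(\mathcal E)$ give $P(\rho\le\lambda)\le C^{Lb^2}\lambda^{ks}$. This holds for every value of the other blocks. □

*Proof of Remark 2.5.* At most $3\Delta$ blocks join $\mathbf X$ to other clusters. With probability at least $\lambda^{3\Delta b^2}$, they all have norm at most $\lambda\eta$. Setting them to zero makes $\Sigma_{\mathbf{XY}\cdot\mathbf Z}$ vanish. It changes $A$ by at most $0.02\lambda$, and hence $R$ by at most $0.08\lambda$. By (1), $\rho\le\lambda$. □

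*Proof of Corollary 2.6.* For each test, consider its shortest bundle of width at least $\varepsilon b$, and let $L$ be its length. For small $c$, Theorem 2.4 gives $P(\rho\le c^L)\le16^{-b^2}\le16^{-n}$. There are at most $n^22^n\le8^n$ tests. □

### B.5 Results of Section 3

**Theorem 3.1.** *[Upper bound for accidental separators.]*

*Proof.* For $x\in\mathbf X$ and $y\in\mathbf Y$, the $(x^t,y^t)$ entry of $F(AF)^j$ is a sum over walks with $j$ edges that start at $x$. It depends on $\mathbf Z$ only through the clusters within distance $j$ of $\mathbf X$. On $K$, the terms of (2) with $j>d$ have total norm at most $2^{-d-1}$. So if $\mathbf Z$ and $\mathbf Z'$ agree within distance $d$ of $\mathbf X$, then
$$\|\Sigma_{\mathbf{XY}\cdot\mathbf Z}-\Sigma_{\mathbf{XY}\cdot\mathbf Z'}\|\le2^{-d}.$$

Take $d=\lfloor\log_{\Delta+1}b^2\rfloor$ and $\gamma=2/\log_2(\Delta+1)\le2$. Then $2^{-d}\le2b^{-\gamma}$, and at most $(\Delta+1)^d\le b^2$ clusters lie within distance $d$ of $\mathbf X$.

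Group the sets $\mathbf Z$ that admit a bundle of width at least $\varepsilon b$ and length at most $L$ by their intersection with these clusters. There are at most $2^{b^2}$ groups. Choose one representative from each, independently of $\theta$.

If some member of a group has $\rho\le b^{-2}$, then by (1) its representative has $\rho\le8b^{-\gamma}$. For large $b$, Theorem 2.4 bounds the total probability by
$$2^{b^2}\,C^{Lb^2}\,(8b^{-\gamma})^{\varepsilon^2b^2/64}.$$
This is at most $b^{-cb^2}$ when $c$ is small, $L\le c\log b$ and $b\ge b_0$. □

We now turn to $G_h$. Let $\mathcal B_t$ be the operator-norm ball of radius $t$ in $\mathbb R^{b\times b}$. The switches are independent standard Gaussian vectors, and $\Sigma_{\mathbf{XY}}=\Gamma_{\mathbf{XY}}$. For a set $J$ of tree nodes and $\mathbf Z=\{\mathbf S_u:u\in J\}$, it follows that
$$\Sigma_{\mathbf{XY}\cdot\mathbf Z}=\Gamma_{\mathbf{XY}}-M(J),\qquad M(J)=\sum_{u\in J}M_u,\qquad M_u=\Sigma_{\mathbf X\mathbf S_u}\Sigma_{\mathbf S_u\mathbf Y}.\tag{4}$$
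For $u$ at level $j$, the matrix $M_u$ is the product of the $2j+2$ blocks, or their transposes, on the path from $\mathbf X$ to $\mathbf Y$ through $\mathbf S_u$. These factors are independent and uniform on $\mathcal B_\eta$. In particular,
$$\|M(J)\|\le\sum_{j\ge1}8\cdot2^{j-1}\eta^{2j+2}\le\eta/2 .$$

**Lemma B.3.** *Suppose that, in each of the eight trees, $J$ and $J'$ differ at some node of level at most $j$. Then $P(\|M(J)-M(J')\|\le t)\le(C^jt)^{b^2}$ for all $t>0$.*

*Proof.* Choose such nodes $u_1,\dots,u_8$. The difference equals $\sum_i\pm M_{u_i}$ plus a remainder. The remainder does not involve the eight blocks $\Gamma_{\mathbf X_{u_i}\mathbf S_{u_i}}$. Given all other blocks, the sum is almost surely a surjective linear function of these eight. By (F1), we may drop the remainder. By symmetry, we may also drop the signs. The eight products involve disjoint sets of blocks, at most $16j+16$ in total.

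The density of a Gaussian block is at most $\beta=(b/2\pi)^{b^2/2}$ everywhere, and at least $\beta e^{-b^2/2}$ on $\mathcal B_1$. By (F4), it gives $\mathcal B_4$ mass at least $1/2$. By scaling,
$$\tfrac12(t/4)^{b^2}\le\beta\operatorname{Leb}(\mathcal B_t)\le(\sqrt e\,t)^{b^2}.$$
So the uniform density on $\mathcal B_\eta$ is at most $C^{b^2}$ times the Gaussian one. At the cost of a factor $C^{jb^2}$, we may take all factors to be Gaussian blocks.

Write $M_{u_i}=\Xi_iP_i$, where $\Xi_i$ is the first factor. Put $Q_i=P_i^\top P_i$ and $Q=\sum_iQ_i$. Given the $P_i$, the rows of $\sum_i\Xi_iP_i$ are independent $\mathcal N(0,Q/b)$ vectors. The probability is therefore at most $(\sqrt e\,t)^{b^2}\,\mathbb E\det(Q)^{-b/2}$. Moreover,
$$\det(Q)^{-b/2}\le\prod_{i=1}^4\det(Q_{2i-1}+Q_{2i})^{-b/8},$$
and the four factors are independent. It remains to show that $\mathbb E\det(Q_1+Q_2)^{-b/8}\le C^{jb^2}$.

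Let $E$ be spanned by the top $\lceil b/2\rceil$ eigenvectors of $Q_1$, and let $E_0$ be a fixed subspace of the same dimension. Write $Q|_E$ for the compression of $Q$ to $E$. Discarding the part of $Q_1$ on $E^\perp$ and taking a Schur complement gives
$$\det(Q_1+Q_2)\ge\det(Q_1|_E)\det(Q_2|_{E^\perp})\ge\det(Q_1|_{E_0})\det(Q_2|_{E^\perp}).$$
The space $E^\perp$ is independent of $Q_2$. By (F3), the square root of the right side is a product of at most $(2j+1)b$ independent variables $\chi_r/\sqrt b$, each with $r\ge b/2$. By (F2), each has negative moment of order $b/4$ at most $C^b$. □

**Theorem 3.3.** *[Lower bound for accidental separators.]*

*Proof.* Let $\lambda=(\eta/2)\,2^{-2^h/b^2}$, and let $\Phi$ be the fraction of sets $J$ with $\|\Gamma_{\mathbf{XY}}-M(J)\|\le\lambda$. The block $\Gamma_{\mathbf{XY}}$ is independent of all $M_u$, and $M(J)+\mathcal B_\lambda\subseteq\mathcal B_\eta$. For independent uniformly random sets $J,J'$, this gives
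$$\mathbb E\Phi=(\lambda/\eta)^{b^2},\qquad\mathbb E\Phi^2\le(\lambda/\eta)^{b^2}\,P\big(\|M(J)-M(J')\|\le2\lambda\big).$$

For $0\le j\le h$, the probability that $J$ and $J'$ agree on the first $j$ levels of some tree is at most $8\cdot2^{-(2^j-1)}=16\cdot2^{-2^j}$. Split according to the least $j$ to which Lemma B.3 applies. Then
$$P\big(\|M(J)-M(J')\|\le2\lambda\big)\le16\lambda^{b^2}\sum_{j\ge1}2^{\omega j-2^{j-1}}+16\cdot2^{-2^h},$$
where $\omega=Cb^2\ge1$.

The inequality $\log_2x\le x$ at $x=2^j/(4\omega)$ gives $\omega j\le\omega\log_2(4\omega)+2^{j-2}$. The sum is thus at most $2(4\omega)^\omega$. Also $2^{-2^h}=(2\lambda/\eta)^{b^2}$. So the right side is at most $\lambda^{b^2}(2b)^{C_1b^2}$ for a constant $C_1$. By the Cauchy–Schwarz inequality,
$$P(\Phi>0)\ge\frac{(\mathbb E\Phi)^2}{\mathbb E\Phi^2}\ge(2b)^{-C_1b^2}.$$
If $\Phi>0$, then (1) and (4) give a set $\mathbf Z$ with $\rho\le2\lambda\le2^{-2^h/b^2}$.

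Finally, the event $\|\Gamma_{\mathbf{XY}}\|\le\eta(2b)^{-C_1-1}$ has probability $(2b)^{-(C_1+1)b^2}$, which is at most half of the bound on $P(\Phi>0)$. Outside this event, (1) gives $\rho(\mathbf X,\mathbf Y\mid\emptyset)\ge(2b)^{-C}$. □

### B.6 Results of Section 4

**Theorem 4.2.** *[Threshold in cluster size.]*

*Proof.* (1) The hypothesis forces $b\to\infty$, so eventually $b\ge b_0$ and $L\le c\log b$. Apply Theorem 3.1 to every inseparable pair. The total failure probability is at most $n^2b^{-cb^2}$, which is $o(1)$ when $C$ is large.

By (F5), $x=\|\widehat\Sigma-\Sigma\|\le C\sqrt{nb/N}$ with probability $1-o(1)$. For $N\ge Cnb^6$, we can make $x$ an arbitrarily small constant multiple of $b^{-5/2}$. Then $\widehat\Sigma$ has spectrum in $[1/2,2]$. All sample partial covariances are simultaneously within $Cx$ of their true values, since each is a Schur complement of a well-conditioned submatrix.

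If $\rho=0$, then $\widehat\rho\le Cx$, and so $-\log\widehat\Lambda\le Cbx^2\le b^{-4}/100$. If $\rho>b^{-2}$, then (1) gives $\widehat\rho\ge b^{-2}/8$, and so $-\log\widehat\Lambda\ge b^{-4}/64$. Every separable pair is therefore deleted, and every inseparable pair is retained.

(2) Choose $h$ with $n^{1-\delta/2}\le2^h<2n^{1-\delta/2}$. Take $\lfloor n^{\delta/2}/48\rfloor$ disjoint copies of $G_h$, and pad with isolated clusters.

We first check that this diagram is 1-thick. Take two non-neighbors and condition on all their other ancestors in the C-DAG. Every interior vertex of a connecting path must then be a collider and a proper ancestor of an endpoint. Every bidirected edge has a childless end, so the path has only one interior vertex. That vertex has a child, so by symmetry it is some $\mathbf X_u$. The endpoints are then among $\mathbf S_u$ and the parents of $\mathbf X_u$, and $\mathbf X_u$ is an ancestor of none of these. Hence only neighbors are inseparable. Neighbors have bundles of length 1 and width $b$ given every $\mathbf Z$.

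For small $c$, the event of Theorem 3.3 has probability at least $n^{-\delta/4}$ in each copy, independently. With probability $1-o(1)$ it occurs in some copy. For large $n$, that copy has a test $(\mathbf X,\mathbf Y\mid\mathbf Z)$ with
$$\rho\le2^{-2^h/b^2}\le\exp(-n^{1-\delta}).$$

Fix such a $\theta$ and such a test. Let $P_0$ be the Gaussian law that has the true margins on $(\mathbf X,\mathbf Z)$ and $(\mathbf Y,\mathbf Z)$ and satisfies $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$. The Kullback–Leibler divergence of the true law on these clusters from $P_0$ is
$$-\tfrac12\sum_i\log(1-\rho_i^2)\le b\rho^2 .$$
By Pinsker's inequality, the laws of $N$ samples differ in total variation by at most $\sqrt{Nb\rho^2/2}=o(1)$. The test therefore accepts independence with probability at least $1-\alpha-o(1)$. In that event, the search deletes the edge between $\mathbf X$ and $\mathbf Y$, either at $\mathbf Z$ or at an earlier set. □
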